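# Regret Bounds for Non-decomposable Metrics with Thresholds Tuned on the Training Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-label prediction with missing labels under linear-fractional metrics such as $F_1$. The standard method fits a score matrix and then tunes a threshold, and its existing analyses need fresh labels for the second step. We ask whether the same labels can serve for both. For trace-norm regularized logistic regression they can, with no assumption on the label probabilities: the regret in the metric obeys the same bound, up to constants, as it does with a validation set. The reason is that the rank of the estimator is at most twice its logistic regret divided by the squared regularization parameter. We also determine the limits of this guarantee. It fails for every other Schatten penalty, for the trace norm below the noise level, and when the customary entrywise constraint is added. A one-dimensional line search restores it for the output of any solver. We derive rates for a) collaborative filtering, b) multi-label classification, and c) positive-unlabeled (PU) learning.

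## 1 Introduction

Tagging and recommendation systems are often judged by the $F_1$ measure or a related ratio of error counts. The optimal prediction for such a metric thresholds the label probabilities at a level that depends on the unknown distribution. Jain and Natarajan (2016) turn this into an algorithm for partially observed labels. It fits a trace-norm regularized score matrix $Z$ on the observed set $\Omega$, and then picks the threshold that maximizes the metric $\Psi$ *on the same set*. Their Theorem 1 states that

$$\Psi\text{-regret}\ \le\ C\sqrt{\mathrm{Reg}_\ell(Z)}+O\big(1/\sqrt{|\Omega|}\big),\tag{1}$$

where $\mathrm{Reg}_\ell$ is the regret in the surrogate loss. For the tuning step, the proof refers to an argument of Koyejo et al. (2014), whose procedure splits the sample. This leaves a basic question: *is it safe to tune the threshold on the labels that produced the scores?*

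There are two obstacles: a) a threshold sees only the order of the scores, so an arbitrarily small perturbation can encode the training labels and mislead the tuning step, and b) a bound on the trace norm does not restrict this order, because any matrix can be rescaled. Arguments based on norms or margins therefore do not apply.

In this work, we show that reusing the labels is nevertheless safe. If the regularization parameter $\lambda$ exceeds a constant multiple of the noise level, the unconstrained estimator satisfies (1) for arbitrary label probabilities (Theorem 1). The same argument allows one threshold per label or per instance. The key step (Theorem 2) is the inequality

$$\operatorname{rank}(\hat W)\le 2\,\mathrm{Reg}_\ell(\hat W)/\lambda^2 .$$

It shows that any overfitting of the threshold is absorbed by the term already present in (1).

We then show that the details of the estimator matter. A convex spectral penalty whose slope at zero is below the noise level can have $F_1$-regret $1/6$ with arbitrarily small $\ell$-regret (Theorem 4). The entrywise bound on the scores, which Jain and Natarajan impose, can also break (1), even when $\lambda$ is far above the noise level (Theorem 5). Thus (1) is false in general for the constrained algorithm, and true once the constraint is dropped or a short line search is appended.

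**Related Work.** Kotłowski and Dembczyński (2015) prove bounds of the form (1) with an independent validation sample. Chzhen (2019) computes the threshold from estimated probabilities and unlabeled data, which relies on those probabilities being accurate. Lipton et al. (2014) describe a winner's curse in tuning for $F_1$ when the scores are independent of the labels.

For the Lasso, Bickel et al. (2009) bound the support size by the prediction error, and Theorem 2 is a matrix relative of that bound. The matrix results that we know of assume a low-rank truth. Koltchinskii et al. (2011) bound the rank of a one-step soft-thresholding estimator. Chen et al. (2020) obtain approximate low rank for least-squares completion, under assumptions on incoherence and the condition number. McRae (2024) bounds the rank of the matrix Lasso under the restricted isometry property, and asks for weaker conditions on the measurements. Theorem 2 concerns the logistic loss. It needs neither restricted isometry nor a low-rank truth.

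## 2 Problem Setup and Background

Instance $i$ has features $x_i\in\mathbb R^d$, and there are $L$ labels. Put $D=d+L$. To an index $\omega=(i,j)$ we attach the matrix $X_\omega=\kappa\,x_ie_j^\top$, where $\kappa>0$ is a scale factor. A parameter $W\in\mathbb R^{d\times L}$ gives the score $z_W=\langle X,W\rangle$. Collaborative filtering with $n$ users is the case $d=n$, $x_i=e_i$.

We observe $N=|\Omega|$ independent pairs $(\omega_t,y_t)$ with

$$y_t\in[0,K],\qquad \mathbb E[y_t\mid\omega_t]=\eta(\omega_t)\in[0,1].$$

The function $\eta$ is arbitrary. For ordinary binary labels, $K=1$. In PU learning with known flip rate $\rho$, we multiply the observed label by $K=1/(1-\rho)$, which gives the unbiased loss of Hsieh et al. (2015).

Write $P$ for the average of the laws of the observations and $P_N$ for their empirical measure. This covers i.i.d. sampling from a distribution $\pi$, with a fresh label at each draw as in Lafond (2015). It also covers observing every entry once.

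**Assumption 1.** $P\langle X,M\rangle^2\le\|M\|_F^2$ for all $M\in\mathbb R^{d\times L}$.

Any design with finite second moments satisfies this for a suitable $\kappa$.

**Loss.** Let $g(z)=1/(1+e^{-z})$ and $\ell(z,y)=\log(1+e^z)-yz$. Put $\hat R(W)=P_N\,\ell(z_W,y)$. The $\ell$-regret and the probability error are

$$\mathrm{Reg}_\ell(W)=P\,\mathrm{KL}\big(\eta\,\|\,g(z_W)\big),\qquad \mathrm{err}(W)=\|g(z_W)-\eta\|_{L_2(P)}.$$

We have $\mathrm{err}(W)\le1$, and Pinsker's inequality gives $\mathrm{err}(W)^2\le\mathrm{Reg}_\ell(W)/2$.

**Metrics.** Partition the indices into $J$ groups of positive probability, and let $P_G=P(\,\cdot\mid G)$. For a $\{0,1\}$-valued classifier $h$, define

$$\Psi_G(h)=\frac{a_0+a_1P_G[yh]+a_2P_G[h]+a_3P_G[y]}{b_0+b_1P_G[yh]+b_2P_G[h]+b_3P_G[y]},\qquad \Psi(h)=\sum_GP(G)\,\Psi_G(h).$$

1. **Micro-averaging** uses a single group.
2. **Instance-averaging** uses one group per instance.
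3. **Macro-averaging** uses one group per label.

Let $\Psi_G^*$ and $\Psi^*$ be the suprema over all classifiers. As in earlier work, we assume that all denominators are at least some $b_{\min}>0$, and that $a_1-\Psi_G^*b_1>0$. The second condition holds for $F_\beta$, the Jaccard index and accuracy. The empirical metric $\hat\Psi_G$ uses $P_N$ in place of $P$, and is set to zero when undefined. Given $\theta\in[-\infty,\infty]^J$, the classifier $\mathrm{Thr}_\theta(W)$ predicts 1 on group $G$ when $z_W\ge\theta_G$.

**Noise level.** Fix $\delta\in(0,1)$ and put $u=\log(4D/\delta)$. With independent random signs $\epsilon_t$, define

$$\Sigma_R=\frac1N\sum_t\epsilon_t(1+y_t)X_{\omega_t},\qquad \lambda_0=\big(\mathbb E\|\Sigma_R\|^u\big)^{1/u}+\sqrt{\frac{K(D+u)}N},$$

where $\|\cdot\|$ is the operator norm. We assume $\lambda_0<\infty$. Assumption 1 gives $\|P[XX^\top]\|\le L$ and $\|P[X^\top X]\|\le d$. Also $\mathbb E[(1+y)^2\mid\omega]\le4K$. So if $\|X_\omega\|\le B$ for all $\omega$, integrating the matrix Bernstein inequality (Tropp, 2012) yields

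$$\lambda_0\le C\Big(\sqrt{KDu/N}+KBu/N\Big).\tag{2}$$

Throughout, $C$ denotes an absolute constant, and $C_\Psi$ depends only on the coefficients of $\Psi$ and on $b_{\min}$.

## 3 Algorithm

Let $\Phi_\lambda(W)=\hat R(W)+\lambda\|W\|_*$. Let $\mathrm{Sh}_t(W)$ replace each singular value $\sigma$ of $W$ by $(\sigma-t)_+$.

> **Algorithm 1: Fit, shrink and tune on the same labels**
>
> 1. Compute $\tilde W$ by any method, for example by approximately minimizing $\Phi_\lambda$, with or without constraints.
> 2. Set $\hat W=\mathrm{Sh}_{\hat t}(\tilde W)$, where $\hat t$ minimizes $\Phi_\lambda(\mathrm{Sh}_t(\tilde W))$ over $t\ge0$.
> 3. Return $\mathrm{Thr}_{\hat\theta}(\hat W)$, where each $\hat\theta_G$ maximizes $\hat\Psi_G(\mathrm{Thr}_\theta(\hat W))$.

The objective in Step 2 is convex between consecutive singular values of $\tilde W$. The step enforces the following condition, which can be checked from the data.

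**Definition 1.** A matrix $W$ with compact singular value decomposition $U\Lambda V^\top$ is *$\lambda$-admissible* if

$$-\langle\nabla\hat R(W),UV^\top\rangle\ \ge\ \lambda\operatorname{rank}(W).\tag{3}$$

The zero matrix is admissible.

Condition (3) says that the right derivative of $t\mapsto\Phi_\lambda(W-tUV^\top)$ at zero is nonnegative. Hence the output of Step 2 is admissible.

**Remark 1 (When Step 2 can be skipped).** For the same reason, every local minimizer of $\Phi_\lambda$ is admissible, with or without a rank cap. So is $AB^\top$ at every stationary point of the factorized objective $\hat R(AB^\top)+\frac\lambda2(\|A\|_F^2+\|B\|_F^2)$, at any width. Indeed, with $H=\nabla\hat R(AB^\top)$, stationarity reads $HB=-\lambda A$ and $H^\top A=-\lambda B$. These imply $A^\top A=B^\top B$. Therefore $A=U\Lambda^{1/2}O^\top$ and $B=V\Lambda^{1/2}O^\top$ with $O^\top O=I$, and so $HV=-\lambda U$.

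## 4 Analysis: Regret Bounds

We first bound the $\Psi$-regret and the rank by the $\ell$-regret. We then bound the $\ell$-regret in three settings.

### 4.1 Low $\ell$-regret implies low $\Psi$-regret without fresh labels

**Theorem 1 (Main Result 1).** *There is an absolute constant $C_1$ for which the following holds under Assumption 1, with probability at least $1-\delta$. For every $\lambda\ge C_1\lambda_0$, every $\lambda$-admissible $W$, and every $\hat\theta$ tuned for $W$ as in Step 3,*

$$\sup_\theta\Psi(\mathrm{Thr}_\theta(W))-\Psi(\mathrm{Thr}_{\hat\theta}(W))\le C_\Psi\left(\frac{\lambda_0}{\lambda}\,\mathrm{err}(W)+\sqrt{\frac{K(J+\log(1/\delta))}N}\right),\tag{4}$$

$$\Psi^*-\Psi(\mathrm{Thr}_{\hat\theta}(W))\le C_\Psi\left(\sqrt{\mathrm{Reg}_\ell(W)}+\sqrt{\frac{K(J+\log(1/\delta))}N}\right).\tag{5}$$

For $J=K=1$, inequality (5) is (1), with no dependence on the dimensions. Inequality (4) remains informative when the model is badly wrong: since $\mathrm{err}(W)\le1$, the tuned threshold is nearly the best one for the fitted scores as soon as $\lambda\gg\lambda_0$ and $N\gg KJ$. The statement is uniform in $\lambda$, so $\lambda$ may also be chosen from the training labels.

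The proof rests on the next result.

**Theorem 2 (Main Result 2).** *Under Assumption 1, with probability at least $1-\delta/2$, every $\lambda\ge C_1\lambda_0$ and every $\lambda$-admissible $W$ satisfy*

$$\operatorname{rank}(W)\le\frac{4\,\mathrm{err}(W)^2}{\lambda^2}\le\frac{2\,\mathrm{Reg}_\ell(W)}{\lambda^2}.$$

**Remark 2 (Comparing with a rank cap).** A cap $k$ on the rank bounds the tuning loss by $O(\sqrt{kD/N})$, through the sign-pattern count used by Srebro et al. (2004). Without a cap, that bound is vacuous whenever $N<dL$. Theorem 1 needs no cap, and does not weaken as the width of the factorization grows.

**Proof Outline for Theorems 1 and 2.** At an admissible matrix of rank $k$, the empirical gradient has inner product at least $k\lambda$ with $-UV^\top$. The population gradient contributes at most $\sqrt k\,\mathrm{err}(W)$. The following lemma bounds the difference.

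**Lemma 1.** *Under Assumption 1, with probability at least $1-\delta/2$,*

$$\big|(P_N-P)\big[(g(z_W)-y)\langle X,M\rangle\big]\big|\le C_0k\lambda_0$$

*for all $1\le k\le\min(d,L)$ and all $W,M$ of rank at most $k$ with $\|M\|_F=\sqrt k$. Here $C_0$ is an absolute constant.*

The lemma places no bound on $W$, and $M$ may be concentrated on a few entries. It yields $\sqrt k\le2\,\mathrm{err}(W)/\lambda$. Tuning a threshold for a rank-$k$ matrix costs about $\sqrt k\,\lambda_0$, which gives (4). Details are in Appendices A.2–A.4. ∎

### 4.2 Bounding $\ell$-regret

Existing bounds such as those of Lafond (2015) and Alquier et al. (2019) use an entrywise constraint, which $\hat W$ need not satisfy. The bounds below use only the value of the objective. The second needs a low-rank model.

**Assumption 2.** There are $n$ instances, and Assumption 1 holds with equality. We have $\eta=g(z_{W^*})$, where $W^*=U\Lambda V^\top$ has rank $r\ge1$. Let $\mathcal P_T$ be the orthogonal projection onto $T=\{UA^\top+BV^\top\}$. For some $\gamma$ and $\nu\ge1$, every index $\omega$ satisfies

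$$|\langle X_\omega,W^*\rangle|\le\gamma,\qquad\|\mathcal P_TX_\omega\|_F^2\le\nu rD,\qquad\langle X_\omega,UV^\top\rangle^2\le\nu r,\qquad\|X_\omega\|^2\le\nu dL.$$

**Theorem 3.** *Fix $\lambda\ge C_1\lambda_0$ and a matrix $W^\circ$. Under Assumption 1, with probability at least $1-\delta$, every $W$ with $\Phi_\lambda(W)\le\Phi_\lambda(W^\circ)+\lambda^2$ satisfies the following.*

*(i) $\mathrm{Reg}_\ell(W)\le2\,\mathrm{Reg}_\ell(W^\circ)+3\lambda\|W^\circ\|_*+2\lambda^2$.*

*(ii) Suppose that Assumption 2 holds with $W^\circ=W^*$, and that $\nu r\lambda^2$ and $K\nu rD(u+\log nL)/N$ are below a constant depending only on $\gamma$. Then $\mathrm{Reg}_\ell(W)\le25r\lambda^2/c_\gamma$, where $c_\gamma=g'(\gamma+1)/2$.*

Step 2 does not increase $\Phi_\lambda$. Combining Theorems 1–3 with (2) therefore gives the following.

**Corollary 1.** *Let Assumption 2 hold, let $\lambda=C\sqrt{KDu/N}$ for a large absolute constant $C$, and let $N\ge C_\gamma K\nu rD(u+\log nL)$. Suppose that Step 1 minimizes $\Phi_\lambda$ to accuracy $\lambda^2$ over any set containing $W^*$. With probability at least $1-2\delta$,*

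$$\operatorname{rank}(\hat W)\le\frac{50r}{c_\gamma},\qquad\Psi^*-\Psi(\mathrm{Thr}_{\hat\theta}(\hat W))\le C_{\Psi,\gamma}\sqrt{\frac{K(rDu+J)}N}.$$

#### 4.2.1 Collaborative Filtering

Take $\pi$ uniform and $\kappa=\sqrt{nL}$. Assumption 2 then asks for bounded logits and the incoherence conditions of Candès and Recht (2009). For all three averages the regret is $O(\sqrt{r(n+L)u/N})$. No condition on the singular values of $W^*$ is needed.

#### 4.2.2 Multi-label Learning

Take $\pi$ uniform, whiten the features, and set $\kappa=\sqrt L$. The micro- and macro-averaged regrets are $O(\sqrt{r(d+L)u/N})$, whichever of $d$ and $L$ is larger. Instance-averaging adds $O(\sqrt{n/N})$.

#### 4.2.3 PU Learning

Observe every entry once, with each positive label hidden independently with probability $\rho$. Both preceding bounds hold with $N$ replaced by $(1-\rho)nL$.

**Remark 3 (Comparing rates).** Jain and Natarajan state $\Psi$-regret of order $(rD/N)^{1/4}$ for the first two settings, up to logarithms. Theorem 3(i) gives that order without incoherence, because $\|W^*\|_*\le\gamma\sqrt r$ in these designs. With an entrywise constraint and a validation set, the square-root order for collaborative filtering follows from Alquier et al. (2019) and Kotłowski and Dembczyński (2015). Corollary 1 attains it with neither, at the price of assuming incoherence.

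## 5 Counterexamples

Both results below concern micro-averaged $F_1$ and omit Step 2. They hold however ties are broken in Step 3.

### 5.1 Other penalties

Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, continuously differentiable and not identically zero, with $\varphi(0)=0$. Consider

$$\min_W\ \hat R(W)+\sum_a\varphi(\sigma_a(W)).\tag{6}$$

Differentiating in the direction $-UV^\top$ shows that every minimizer is $\varphi'(0)$-admissible. So Theorem 1 applies when $\varphi'(0)\ge C_1\lambda_0$, which covers the elastic net. This condition cannot be weakened by more than a constant factor.

**Theorem 4.** *Consider collaborative filtering with $\eta\equiv1/2$, $\kappa=\sqrt{nL}$ and every entry observed once. Fix $L$ and let $n\to\infty$, so that eventually $\lambda_0\le3/\sqrt L$. Suppose $\varphi'(0)<1/(2\sqrt L)$, and let $c>0$ solve $g(-c)=\sqrt L\,\varphi'(c/\sqrt L)$. Then the minimizer of (6) satisfies, in probability,*

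$$\mathrm{Reg}_\ell\to\log\cosh(c/2)\le c^2/8,\qquad F_1\text{-regret after tuning}\to1/6.$$

For $\varphi(t)=\lambda t^q$ with $q>1$, the theorem applies at every $\lambda$, and $c\to0$ as $\lambda\to\infty$. For the trace norm, $c\to0$ as $\lambda$ increases to $1/(2\sqrt L)$. In both cases no bound of the form (1) can hold.

### 5.2 The entrywise constraint

**Theorem 5.** *For every $\varepsilon>0$ there are a number $\lambda>0$ and a sequence of multi-label problems with the following properties. The observations are i.i.d. from a rank-two logistic model, $N\to\infty$, and $\lambda_0\to0$. With probability tending to one, every minimizer of $\Phi_\lambda$ subject to $\max_\omega|\langle X_\omega,W\rangle|\le1$ has*

$$\mathrm{Reg}_\ell\le\varepsilon,\qquad F_1\text{-regret after tuning}\ge1/200.$$

**Remark 4 (Scope).** The construction uses rare instances of large norm, and its true scores exceed the imposed bound by a factor of at most four. It contradicts the general statement (1). It does not decide whether Step 2 can be omitted for sub-Gaussian features when $W^*$ satisfies the constraint.

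## 6 Conclusions

Trace-norm regularization allows the scores and the thresholds to be learned from the same labels, because the rank of the fit is controlled by its error. Among convex spectral penalties, the guarantee is governed by the slope at zero, and a line search extends it to the output of any solver. Our proof uses the boundedness of the logistic link, and does not cover the squared or exponential loss.

## Appendix A. Proofs

### A.1 Standard tools

Facts 1 and 2 hold for independent observations that need not be identically distributed.

**Fact 1.** Let $\mathcal S$ be a class of sets with VC dimension at most $V$, where $V\ge1$. Let $f$ be a fixed function with $|f|\le b$ and $Pf^2\le\sigma^2$. With probability at least $1-e^{-v}$,

$$\sup_{S\in\mathcal S}|(P_N-P)[f1_S]|\le C\Big(\sigma\sqrt{(V+v)/N}+bv/N\Big).$$

Symmetrization and the uniform entropy bound give expectation at most $C\sigma\sqrt{V/N}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Talagrand's inequality gives the tail (Massart, 2000).

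**Fact 2.** Let $\psi(t)=\psi(t;\omega,y)$ vanish at $t=0$ and be $(1+y)$-Lipschitz in $t$. For a fixed set $\mathcal M$ of matrices, with probability at least $1-e^{-u}$,

$$\sup_{M\in\mathcal M}|(P_N-P)\psi(\langle X,M\rangle)|\le11\,\Big\|\sup_{M\in\mathcal M}|\langle\Sigma_R,M\rangle|\Big\|_{L_u}.$$

Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor 2 in $L_u$, and Markov's inequality costs a factor $e$. If $\mathcal M$ is the trace-norm ball of radius $s$, the right side is at most $11s\lambda_0$.

**Fact 3** (Candès and Plan, 2011, Lemma 3.1). The $d\times L$ matrices of rank at most $k$ and unit Frobenius norm have a $1/4$-net, drawn from the same set, of size at most $36^{(D+1)k}$.

**Fact 4.** Let $\mathcal S_{k,J}$ consist of the sets $\{\mathrm{Thr}_\theta(W)=1\}$ with $\operatorname{rank}(W)\le k$. Its VC dimension is at most $9(kD+J)$.

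To see this, write $W=AB^\top$. Membership of an index is decided by the sign of a quadratic polynomial in $p=kD+J$ variables. By Warren's bound, $m\ge p$ such polynomials have at most $(16em/p)^p$ sign vectors (Goldberg and Jerrum, 1995). At $m=9p$ this is less than $2^m$. We write $\mathcal S_{k,1}$ for the class with a single threshold.

### A.2 Proof of Lemma 1

We reduce the monotone link to indicators, a device also used by Ruan (2024). We then separate small and large values of $\langle X,M\rangle$, in the manner of Friedman et al. (1989), and handle the large values by contraction.

Let $\mathcal M_k$ be the set of matrices of rank at most $k$ and Frobenius norm $\sqrt k$. Its members have trace norm at most $k$.

*The label term.* Apply Fact 2 with $\psi(t)=yt$ on the unit trace-norm ball. By homogeneity, $|(P_N-P)[y\langle X,M\rangle]|\le11k\lambda_0$ for all $k$ and all $M\in\mathcal M_k$.

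*Reduction to sets.* Since $g(z)=\int_0^11\{g(z)\ge s\}\,ds$, it remains to bound

$$T_k=\sup_{S\in\mathcal S_{k,1}}\ \sup_{M\in\mathcal M_k}\big|(P_N-P)[1_S\langle X,M\rangle]\big|.$$

Take a $(\sqrt k/4)$-net $\mathcal N\subset\mathcal M_k$ from Fact 3. The difference between $M$ and its nearest net point is a sum of two matrices, each of rank at most $k$ and Frobenius norm at most $\sqrt k/4$. By linearity in $M$, this difference contributes at most $T_k/2$. Hence

$$T_k\le2\max_{M\in\mathcal N}\ \sup_S\big|(P_N-P)[1_S\langle X,M\rangle]\big|.$$

Put $b=1/\lambda_0$ and $f=\langle X,M\rangle$. Write $f=f_1+f_2$, where $f_1$ is $f$ clipped to $[-b,b]$. Then $|f_2|=(|f|-b)_+$.

*Small values.* Assumption 1 gives $Pf_1^2\le k$. Apply Fact 1 with $V=9(kD+1)$ and $v=u+\log|\mathcal N|$. Here $V+v\le Ck(D+u)\le CkN\lambda_0^2$. With probability at least $1-e^{-u}$, every $M\in\mathcal N$ therefore satisfies

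$$\sup_S|(P_N-P)[1_Sf_1]|\le C\big(\sqrt k\cdot\sqrt k\,\lambda_0+bk\lambda_0^2\big)=2Ck\lambda_0.$$

*Large values.* For every set $S$,

$$|(P_N-P)[1_Sf_2]|\le(P_N+P)|f_2|\le2P(|f|-b)_++\big|(P_N-P)(|f|-b)_+\big|.$$

Since $(|f|-b)_+\le f^2/(4b)$, the first term on the right is at most $k\lambda_0/2$. For the second, apply Fact 2 with $\psi(t)=(|t|-b)_+$ on the trace-norm ball of radius $k$. It is at most $11k\lambda_0$, uniformly in $M$.

Thus $T_k\le Ck\lambda_0$. We have used $1+2\min(d,L)\le D+1$ events, each failing with probability at most $e^{-u}=\delta/(4D)$. ∎

### A.3 Proof of Theorem 2

Set $C_1=\max(2C_0,44)$ and work on the event of Lemma 1. Let $W=U\Lambda V^\top$ be admissible with rank $k\ge1$, and take $M=-UV^\top$. Condition (3), Lemma 1, the Cauchy–Schwarz inequality and Assumption 1 give

$$k\lambda\le P_N\big[(g(z_W)-y)\langle X,M\rangle\big]\le P\big[(g(z_W)-\eta)\langle X,M\rangle\big]+C_0k\lambda_0\le\sqrt k\,\mathrm{err}(W)+\frac{k\lambda}2.$$

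Therefore $\sqrt k\le2\,\mathrm{err}(W)/\lambda$. Pinsker's inequality gives the second bound. ∎

### A.4 Proof of Theorem 1

*Step 1: uniform deviations at each rank.* For each $k\ge0$, apply Facts 1 and 4 to $f=1$ and $f=y$, with $v=k+\log(8/\delta)$. Both functions satisfy $|f|\le K$ and $Pf^2\le K$. The failure probabilities sum to less than $\delta/2$. Outside these events, for all $k$,

$$\sum_{f\in\{1,y\}}\ \sup_{S\in\mathcal S_{k,J}}|(P_N-P)[f1_S]|\le C(\zeta_k+\zeta_k^2),\qquad\zeta_k^2=\frac{K(kD+J+\log(8/\delta))}N.\tag{7}$$

Assume also the event of Theorem 2. Fix an admissible $W$ and let $k$ be its rank. Since $KD/N\le\lambda_0^2$,

$$\zeta_k\le\frac{2\lambda_0}\lambda\,\mathrm{err}(W)+\sqrt{\frac{K(J+\log(8/\delta))}N}.\tag{8}$$

*Step 2: the tuning loss.* For each group, define

$$\varepsilon_G=\frac1{P(G)}\sum_{f\in\{1,y\}}\ \sup_{\theta\in[-\infty,\infty]}\big|(P_N-P)[f1_G1\{z_W\ge\theta\}]\big|.$$

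Multiply the numerator and denominator of $\hat\Psi_G$ by $P_N(G)/P(G)$. At every threshold, each is then within $C_\Psi\varepsilon_G$ of its population value. The choice $\theta=-\infty$ covers the terms that do not involve $h$.

If this error is at most $b_{\min}/2$, then $|\hat\Psi_G-\Psi_G|\le C_\Psi\varepsilon_G$ at every threshold. So $\hat\theta_G$ loses at most $C_\Psi\varepsilon_G$ against the best threshold. If the error is larger, the same conclusion holds because $\Psi_G$ is bounded.

Now fix $f$ and one threshold per group. The groups with a positive deviation together form a set in $\mathcal S_{k,J}$, obtained by giving the other groups the threshold $+\infty$. The same is true of the groups with a negative deviation. By (7),

$$\sum_GP(G)\,\varepsilon_G\le2C(\zeta_k+\zeta_k^2).$$

The left side of (4) is bounded, so it is at most $C_\Psi\zeta_k$. With (8), this proves (4).

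*Step 3: the best threshold.* This step follows Kotłowski and Dembczyński (2015). Write $\Psi_G=A_G/B_G$, and put $c=a_1-\Psi_G^*b_1>0$ and $\tau=(\Psi_G^*b_2-a_2)/c$. Then

$$\Psi_G^*B_G(h)-A_G(h)=\text{const}-c\,P_G[(\eta-\tau)h].$$

The left side has infimum zero over $h$, and the right side is minimized by $h^*=1\{\eta\ge\tau\}$. Hence

$$\Psi_G^*-\Psi_G(h)=\frac c{B_G(h)}\,P_G\big[|\eta-\tau|\,1\{h\ne h^*\}\big].$$

Take the threshold classifier $h=1\{g(z_W)\ge\tau\}$. Wherever $h\neq h^*$, we have $|\eta-\tau|\le|\eta-g(z_W)|$. Averaging over the groups gives $\Psi^*-\sup_\theta\Psi(\mathrm{Thr}_\theta(W))\le C_\Psi\,\mathrm{err}(W)$. Adding (4) and using Pinsker's inequality proves (5). ∎

### A.5 Proof of Theorem 3

We use localization by convexity, as in van de Geer (2008). The set

$$\mathcal L=\{\Delta:\Phi_\lambda(W^\circ+\Delta)\le\Phi_\lambda(W^\circ)+\lambda^2\}$$

is convex and contains 0. Let $E(\Delta)=|(P_N-P)[\ell(z_{W^\circ+\Delta},y)-\ell(z_{W^\circ},y)]|$. Fact 2 applies to $E$, because $\ell(\cdot,y)$ is $(1+y)$-Lipschitz. Every $\Delta\in\mathcal L$ satisfies

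$$\mathrm{Reg}_\ell(W^\circ+\Delta)+\lambda\|W^\circ+\Delta\|_*\le\mathrm{Reg}_\ell(W^\circ)+\lambda\|W^\circ\|_*+\lambda^2+E(\Delta).\tag{9}$$

**(i)** Put $\Xi=\mathrm{Reg}_\ell(W^\circ)+2\lambda\|W^\circ\|_*+\lambda^2$ and $s=2\Xi/\lambda$. By Fact 2, $E(\Delta)\le11\lambda_0s\le\Xi/2$ whenever $\|\Delta\|_*\le s$. For such $\Delta\in\mathcal L$, inequality (9) gives

$$\mathrm{Reg}_\ell(W^\circ+\Delta)+\lambda\|\Delta\|_*\le3\Xi/2<\lambda s.$$

So $\mathcal L$ does not meet the boundary of this ball, and by convexity it lies inside. The last display then proves (i).

**(ii)** Taylor's theorem for $|t|\le1$, and convexity for $|t|>1$, give

$$\mathrm{KL}\big(g(z)\,\|\,g(z+t)\big)\ge c_\gamma\min(t^2,|t|)\qquad\text{for }|z|\le\gamma.\tag{10}$$

Define $Q(\Delta)=\mathrm{Reg}_\ell(W^*+\Delta)+\lambda\|\mathcal P_{T^\perp}\Delta\|_*$ and $s=25r\lambda^2/c_\gamma$. Write $\|M\|_{\max}=\max_\omega|\langle X_\omega,M\rangle|$.

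Equality in Assumption 1 gives $\langle M,\Delta\rangle=P[\langle X,M\rangle\langle X,\Delta\rangle]$. Split this expectation according to whether $|\langle X,\Delta\rangle|\le1$, and use (10). For every $M$ and every $\Delta$ with $Q(\Delta)\le s$,

$$|\langle M,\Delta\rangle|\le\|M\|_F\sqrt{s/c_\gamma}+\|M\|_{\max}\,s/c_\gamma.\tag{11}$$

Apply (11) to $M=\mathcal P_T\Sigma_R$, whose Frobenius norm is at most $\sqrt{2r}\,\|\Sigma_R\|$. Bounding the $T^\perp$ component by duality, we obtain

$$\sup_{Q(\Delta)\le s}|\langle\Sigma_R,\Delta\rangle|\le\|\Sigma_R\|\Big(\frac s\lambda+\sqrt{\frac{2rs}{c_\gamma}}\Big)+\|\mathcal P_T\Sigma_R\|_{\max}\frac s{c_\gamma}.$$

Each $\langle\mathcal P_TX_\omega,\Sigma_R\rangle$ is an average of independent centered terms, bounded by $2K\nu rD$ and with average variance at most $4K\nu rD$. Put $\xi=K\nu rD(u+\log nL)/N\le1$. Bernstein's inequality and a union bound show that $\|\mathcal P_T\Sigma_R\|_{\max}$ has $L_u$ norm at most $C\sqrt\xi$. Fact 2 and $\lambda\ge44\lambda_0$ now give

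$$\sup_{Q(\Delta)\le s}E(\Delta)\le s/4+\lambda\sqrt{rs/c_\gamma}+C\sqrt\xi\,s/c_\gamma.$$

Suppose that some $\Delta\in\mathcal L$ has $Q(\Delta)=s$. The subgradient inequality for the trace norm is

$$\|W^*+\Delta\|_*\ge\|W^*\|_*+\langle UV^\top,\Delta\rangle+\|\mathcal P_{T^\perp}\Delta\|_*.$$

Insert it in (9), and apply (11) to $M=UV^\top$. This yields

$$s\le\lambda^2+2\lambda\sqrt{rs/c_\gamma}+s/4+\big(\lambda\sqrt{\nu r}+C\sqrt\xi\big)s/c_\gamma.$$

The first two terms on the right sum to at most $11s/25$, and the hypotheses make the last at most $s/4$. This is a contradiction. Since $Q$ is continuous and $Q(0)=0$, we have $Q<s$ throughout $\mathcal L$. ∎

### A.6 Proof of Theorem 4

By Hoeffding's inequality, $\Sigma_R^\top\Sigma_R\to\frac5{2L}I$, with deviation probabilities exponentially small in $n$. Also $\|\Sigma_R\|\le2$ always, and $u=O(\log n)$. Hence $\lambda_0\to(1+\sqrt{5/2})/\sqrt L<3/\sqrt L$.

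The number $c$ exists and is unique. Indeed, $g(-c)$ decreases from $1/2$ to $0$, while the other side is nondecreasing, starts below $1/2$, and is eventually positive.

Let $Y$ be the observed label matrix and $S=(2Y-1)/\sqrt{nL}$. All limits below are in probability. The $L$ singular values of $S$ tend to $1/\sqrt L$. At $cS$, the gradient of $\hat R$ is $-g(-c)S$. The gradient of the penalty is $\sqrt L\,\varphi'(c/\sqrt L)S+o(1)$ in Frobenius norm. By the choice of $c$, the gradient of (6) at $cS$ is $o(1)$.

The minimizer $\hat W$ has penalty at most $\log2$, so $\|\hat W\|_F=O(1)$. Optimality of $\hat W$ and convexity of the penalty therefore give

$$\hat R(\hat W)-\hat R(cS)-\langle\nabla\hat R(cS),\hat W-cS\rangle\le o(1).$$

The left side equals $P\,\mathrm{KL}(g(z_{cS})\,\|\,g(z_{\hat W}))$. By (10) and the Cauchy–Schwarz inequality, $P|z_{\hat W}-z_{cS}|\to0$, where $z_{cS}=c(2Y-1)$. Consequently

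$$\mathrm{Reg}_\ell(\hat W)=P\log\cosh(z_{\hat W}/2)\to\log\cosh(c/2).$$

The threshold 0 has empirical $F_1$ tending to one, and so does the tuned threshold. The tuned classifier $h$ thus agrees with $Y$ on all but $o(nL)$ entries, and $P[h]\to1/2$. When $\eta\equiv1/2$, the population metric is

$$F_1(h)=\frac{2P[h]}{2P[h]+1}.\tag{12}$$

It tends to $1/2$, whereas $h\equiv1$ attains $2/3$. ∎

### A.7 Proof of Theorem 5

The constraint will force a very small component of full column rank. The trace norm is smooth at such a matrix, so it no longer stops the remaining coordinates from recording the labels.

*Construction.* Fix a small $p\in(0,1/100)$ and put $\lambda=p/40$. Let $m\to\infty$, with

$$L=\lceil\log^2m\rceil,\qquad N=\lceil mL/10\rceil,\qquad\alpha=1/m,\qquad\beta=1/m^3.$$

Take $\mathbb R^d=\mathbb R^2\times\mathbb R^L\times\mathbb R^m$ and $\kappa=\sqrt L$. Write $\sqrt L\,We_j=w_j=(s_j,v_j,b_j)$, so that the scores are $\langle x,w_j\rangle$. For $j\le L$, let $q_j=(\cos\frac{\pi j}L,\sin\frac{\pi j}L)$. Then $\sum_jq_jq_j^\top=\frac L2I$.

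Each observation has a uniform label index. With probability $p$ its instance is a *signal* instance $(q_a,0,0)$, with $a$ uniform in $[L]$. Otherwise it is a *plain* instance $(0,0,\sqrt m\,e_a)$, with $a$ uniform in $[m]$. The true parameter has $w_j^*=(2q_j,0,0)$, so $\eta=1/2$ on plain instances. Assumption 1 holds with room to spare, and (2) gives $\lambda_0\to0$.

Consider the symmetric polytope

$$\mathcal B=\operatorname{conv}\{\pm(q_j,\alpha e_j),\ \pm(q_j/2,0):j\le L\}\times[-\beta,\beta]^m.$$

It has nonempty interior, so $\mathcal B=\{w:|\langle x,w\rangle|\le1\text{ for all }x\in\mathcal X_0\}$ for a finite set $\mathcal X_0$. Add these instances with a positive total probability $o(1/N)$. Choose it small enough that Assumption 1 persists and $\lambda_0$ at most doubles. With probability tending to one, none of their labels is observed.

Signal and plain instances impose no further restriction on $\mathcal B$. The entrywise constraint therefore says exactly that $w_j\in\mathcal B$ for every $j$. Note that $w_j^*\in4\mathcal B$. The same problem arises from $n$ i.i.d. instances and uniform $\pi$: for $n$ large enough, with probability tending to one, every feature vector occurs and no instance is sampled twice.

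All statements below hold with probability tending to one.

*Every minimizer has full column rank.* For $S=(s_1,\dots,s_L)$, define

$$f(S)=\frac p{L^2}\sum_{a,j}\ell\big(\langle q_a,s_j\rangle,\ g(2\langle q_a,q_j\rangle)\big)+\frac\lambda{\sqrt L}\|S\|_*.$$

Uniformly over the feasible set, $\Phi_\lambda(W)$ is within $m^{-1/2+o(1)}$ of $f(S)$ plus a constant. There are three contributions to check:

- The signal loss is a linear function, with bounded coefficients, of $2L^2$ empirical frequencies.
- Each plain loss is $\log2+O(\beta\sqrt m)$.
- The blocks $v$ and $b$ change the penalty by at most $\lambda\sqrt L(\alpha+\beta\sqrt m)$.

Let $S_0=(q_1,\dots,q_L)$. By the reflection symmetry of the regular polygon $\{\pm q_a\}$, the gradient of $f$ in $s_j$ at $S_0$ is $-(p\tau-\sqrt2\lambda)q_j/L$. Here, with $t_a=\langle q_a,q_j\rangle$,

$$\tau=\frac1L\sum_a\big(g(2t_a)-g(t_a)\big)t_a\ge\frac{g'(2)}2>\frac1{20}.$$

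Convexity then gives, for every feasible $S$,

$$f(S)-f(S_0)\ge\frac p{100L}\sum_j\big(1-\langle q_j,s_j\rangle\big).$$

The choice $w_j=(q_j,\alpha e_j,0)$ is feasible. So every minimizer has $1-\langle q_j,s_j\rangle\le m^{-1/2+o(1)}$ for all $j$.

Write $(s_j,v_j)$ as a convex combination of the generators of the first factor of $\mathcal B$. Every generator $(s,v)$ other than $(q_j,\alpha e_j)$ has $\langle q_j,s\rangle\le\cos(\pi/L)$. These other generators therefore carry total weight at most $m^{-1/2+o(1)}$. Hence $(v_1,\dots,v_L)=\alpha(I+o(1))$ in operator norm, and $\sigma_L(W)\ge\alpha/(2\sqrt L)$.

*Every minimizer records labels.* At such a matrix, the trace norm has gradient $W(W^\top W)^{-1/2}$. Each row of $W$ in the third block has norm at most $\beta$. So the derivative of the penalty in the coordinate $b_{aj}$ has magnitude at most $2\lambda\beta/\alpha=O(m^{-2})$.

Call a plain pair $(a,j)$ a *singleton* if it is observed exactly once, and let $y$ be its label. The derivative of the loss in $b_{aj}$ is then $\frac{\sqrt m}N(g(\sqrt m\,b_{aj})-y)$. It has the sign of $1-2y$ and magnitude at least $m^{-1/2-o(1)}$, which dominates the derivative of the penalty. Therefore $b_{aj}=\beta(2y-1)$, and the score is $\beta\sqrt m\,(2y-1)$.

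*The tuned threshold is wrong.* The fraction of observations that are singletons tends to $(1-p)e^{-(1-p)/10}>0.89$, and asymptotically half of them are positive. The threshold 0 classifies all of them correctly, so its empirical $F_1$ exceeds $0.88$. A threshold at or below $-\beta\sqrt m$ accepts every plain observation, so its empirical $F_1$ is below $0.68$. Thus $\hat\theta>-\beta\sqrt m$.

The tuned classifier consequently rejects every singleton whose label is 0. The $P$-mass of these pairs tends to $\frac1{20}(1-p)^2e^{-(1-p)/10}>0.044$. Formula (12) holds here up to $O(p)$. The tuned classifier therefore has $F_1\le0.657+O(p)$, while $h\equiv1$ has $F_1\ge2/3-O(p)$.

Finally, all scores lie in $[-1,1]$, and the plain scores tend to zero uniformly. Hence $\mathrm{Reg}_\ell\le2p+o(1)$. Taking $p$ small enough gives both claims. ∎
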